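# Terminal Behaviors of AC Microgrids with Passive Nonlinear Static Loads at Arbitrary Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based stability analysis allows nonlinear static loads to be placed anywhere in an AC microgrid. We ask which current-voltage relations such a microgrid can present to its generation units. We answer this for balanced steady states, up to arbitrarily small error and with no restriction on topology, line parameters or internal voltages. A relation is attainable if and only if the active power of each operating point can be distributed over the unit circle subject to a family of convex inequalities. Identical exponential loads with unity power factor always suffice. For a linear two-port, required to hold at all terminal voltages, the condition is passivity together with $|Y_{12}-Y_{21}|^2\le 2\det\frac12(Y+Y^*)$. Thus ordinary lines and passive loads can imitate non-reciprocal linear devices, up to a sharp bound. Passivity alone suffices for a single terminal, near a nonzero operating point with a positive definite Jacobian, or when phase-shifting transformers are allowed. In general, no test on a bounded number of operating points suffices.

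## 1. Introduction

In an inverter-based AC microgrid, *distributed generation units* (DGUs) interact through a network of lines and loads. A common simplification is to eliminate all nodes without a DGU by Kron reduction (Dörfler and Bullo, 2013), which leaves a *load-connected* topology. Strehle et al. (2020) avoid this step. They keep ZIP and exponential loads at arbitrary nodes and give inequalities under which the load current has a positive definite Jacobian, so as to infer passivity from monotonicity. Monotone load models of this kind also appear in recent compositional stability results (Jiang, 2026; Ru et al., 2026; Yang et al., 2026).

This raises a question about the model class itself. How much more general does a microgrid become, as seen by its DGUs, when passive nonlinear loads may stand anywhere?

Earlier results on terminal behavior cover two neighboring cases. (i) At a fixed frequency, linear RLC networks realize exactly the passive *symmetric* admittance matrices (Milton and Seppecher, 2008). (ii) Networks of real monotone resistors have terminal maps that are *gradients* (Millar, 1951), and van der Schaft et al. (2024) give conditions under which their Kron reductions are again networks. However, an AC network with reactances and nonlinear loads is in general neither linear nor a gradient system. Nonlinear elements are known to break reciprocity, with limitations that have been studied for optical isolators (Shi et al., 2015). We are not aware of a description of the attainable terminal behaviors.

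In this paper, we determine the closure of the set of these behaviors, in the spirit of Camar-Eddine and Seppecher (2002). We first attach a measure on the unit circle to each operating point of a passive load. These measures add under interconnection and yield a terminal law that is stronger than passivity. We then show that every relation obeying this law can be approximated by a microgrid.

In summary, the contributions are:

1. a necessary and sufficient condition for attainability, with a synthesis from one family of exponential loads (Proposition 1);
2. its closed form for linear multiports, with a sharp bound on non-reciprocity (Proposition 2);
3. three settings in which passivity suffices (Proposition 3), and a proof that the general condition cannot be reduced to boundedly many operating points (Proposition 4).

## 2. Problem Formulation

We consider balanced steady states in a common *dq* frame rotating at $\omega_0>0$. All quantities are per unit. We identify *dq* vectors with complex numbers and write $\mathrm j$ for the imaginary unit. The unit circle is $\mathbb T$, and $\sigma$ is its uniform probability measure. A load consuming the powers $P_{\rm L}$ and $Q_{\rm L}$ draws the current
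$$f(v)=\big(P_{\rm L}(|v|)-\mathrm jQ_{\rm L}(|v|)\big)/\bar v .$$

### 2.1 Preliminaries

A map $F$ is *balanced* if $F(e^{\mathrm j\theta}v)=e^{\mathrm j\theta}F(v)$, and *monotone* if $\operatorname{Re}(v-v')^*(F(v)-F(v'))\ge0$. A *passive load* is a continuous, balanced, monotone map $\mathbb C\to\mathbb C$.

**Assumption 1.** A *microgrid* is a finite connected graph of $\pi$-model lines, each with arbitrary parameters $R,L,C>0$. Any node may carry a passive load. There are $n$ *terminal* nodes, at which the DGUs impose voltages $v\in\mathbb C^n$ and inject currents $i\in\mathbb C^n$.

**Remark 1.** Suppose the Jacobian of a $C^1$ load has a positive definite symmetric part only for $0<V_1\le|v|\le V_2$. Testing it in the direction $\mathrm jv$ gives $P_{\rm L}>0$ there. Continue the load below and above this band by the constant admittances $f(V_1)/V_1$ and $f(V_2)/V_2$. Integration along segments shows that the result is a passive load. Our necessary conditions therefore apply to all operating points at which each load stays within its band.

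A continuous, strongly monotone map of a Euclidean space is a homeomorphism (cf. Minty, 1962). This applies to the current balance at the non-terminal nodes, since the graph is connected and $R>0$. Hence each $v$ determines a unique steady state. The resulting *terminal map* $v\mapsto i$ is the Kron reduction of the microgrid. It is continuous and balanced, and it is monotone by Tellegen's theorem. We call $x=(v,i)$ an *operating point*.

A microgrid is *elementary* if, for some $\delta\in(0,1)$, all its loads equal
$$f_\delta(w)=|w|^{\delta-1}w,\qquad f_\delta(0)=0. \tag{1}$$
These are exponential loads with $Q_0=0$ and $n_{\rm P}=1+\delta$. They satisfy the inequalities of Strehle et al. (2020, Prop. 2) at every positive voltage.

**Definition 1.** A set $\Gamma\subset\mathbb C^n\times\mathbb C^n$ is *attainable* if, for every finite subset and every $\varepsilon>0$, a single microgrid has an operating point within $\varepsilon$ of each point of the subset. A map is attainable if its graph is.

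**Lemma 1.** *A continuous map $F$ on an open set $U\subset\mathbb C^n$ is attainable if and only if it is a locally uniform limit of terminal maps. The same holds within any subclass of microgrids.*

*Proof.* The "if" part is immediate. Conversely, let $D\subset U$ be countable and dense. Choose terminal maps $F_k$ having, for each $d\in D$, operating points $(d_k,F_k(d_k))\to(d,F(d))$. Let $v_k\to v\in U$ and put $i_k=F_k(v_k)$. Then
$$\operatorname{Re}(d_k-v_k)^*(F_k(d_k)-i_k)\ge0 .$$
If $|i_k|\to\infty$ along a subsequence, a cluster point $e$ of $i_k/|i_k|$ satisfies $\operatorname{Re}(d-v)^*e\le0$ for all $d\in D$. This is impossible because $U$ is open.

So $(i_k)$ is bounded. By continuity, each cluster point $i$ satisfies $\operatorname{Re}(d-v)^*(F(d)-i)\ge0$ for all $d\in U$. Taking $d=v+\tau h$ with arbitrary $h$ and $\tau\downarrow0$ gives $i=F(v)$. Thus $F_k(v_k)\to F(v)$ whenever $v_k\to v$, which is locally uniform convergence. ∎

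### 2.2 Attainable Terminal Behaviors

For $x=(v,i)$ and $x'=(v',i')$, define
$$P(x)=\operatorname{Re}v^*i,\qquad H(x,x')=v^*i'+i^*v',\qquad \Sigma(x,x')=v^{\mathsf T}i'-i^{\mathsf T}v' .$$
The form $H$ is Hermitian with $H(x,x)=2P(x)$. The form $\Sigma$ is antisymmetric and vanishes on linear reciprocal networks. We abbreviate $P=P(x)$ and $P'=P(x')$. Since
$$\operatorname{Re}(v-e^{\mathrm j\theta}v')^*(i-e^{\mathrm j\theta}i')=P+P'-\operatorname{Re}(e^{\mathrm j\theta}H),$$
a balanced map is monotone exactly when all pairs in its graph satisfy
$$|H(x,x')|\le P+P'. \tag{2}$$

**Definition 2.** A *phase content* for a family of points assigns to each member $x$ a nonnegative Borel measure $\mu_x$ on $\mathbb T$ of mass $P(x)$, such that
$$\operatorname{Re}\big(sH(x,x')+t\Sigma(x,x')\big)\le\int|s+tz|\,d\mu_x(z)+\int|\bar s-tz|\,d\mu_{x'}(z) \tag{3}$$
for all members $x,x'$ and all $s,t\in\mathbb C$.

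The name refers to Millar's (1951) splitting of resistive power into content and co-content. For $t=0$, (3) is the passivity condition (2). For $s=0$, it gives
$$|\Sigma(x,x')|\le P+P', \tag{4}$$
so that any non-reciprocity requires dissipation.

**Proposition 1.** *Under Assumption 1, the following are equivalent for $\Gamma\subset\mathbb C^n\times\mathbb C^n$:*

- *(a) $\Gamma$ is attainable;*
- *(b) $\Gamma$ has a phase content;*
- *(c) $\Gamma$ is attainable by elementary microgrids.*

Clearly (c) implies (a). We prove (a) ⇒ (b) in Section 3 and (b) ⇒ (c) in Section 4.1.

## 3. Phase Contents of Nonlinear Static AC Loads

### 3.1 Basic Rules and Constant-Current Loads

We use three rules.

**(R1)** If the forms $H,\Sigma$ of a family are the sums of those of finitely many families with phase contents, then the sum of the measures is a phase content.

**(R2)** Members may be repeated, and each may be multiplied by its own phase factor. Indeed, (3) holds for $x=x'$ by the triangle inequality. Replacing $x$ by $e^{\mathrm j\theta}x$ turns $(H,\Sigma)$ into $(e^{-\mathrm j\theta}H,e^{\mathrm j\theta}\Sigma)$, and (3) is preserved if $\mu_x$ is pushed forward by $z\mapsto e^{2\mathrm j\theta}z$.

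**(R3)** A limit of $N$-point families with phase contents has one, by weak-* compactness. A set has one if all its finite subsets do. This follows from Tychonoff's theorem, since the measures of mass $P(x)$ form a compact set and each constraint (3) is closed.

The ideal constant-current load of rating $I>0$ is the relation
$$\mathcal C_I=\{(w,g)\in\mathbb C^2:\ |g|\le I,\ \operatorname{Re}\bar wg=I|w|\}.$$
It draws $g=Iw/|w|$ for $w\ne0$ and any current with $|g|\le I$ for $w=0$. For two of its points,
$$\operatorname{Re}(sH+t\Sigma)=\operatorname{Re}\big[(s\bar w+tw)g'+(\bar s\bar w'-tw')g\big]\le I|s\bar w+tw|+I|\bar s\bar w'-tw'| .$$
Hence $\mathcal C_I$ has a phase content, namely the point mass $I|w|$ at $z=w/\bar w$, or the zero measure if $w=0$.

### 3.2 General Passive Loads

**Lemma 2.** *For $n=1$, every finite family that satisfies (2) for all pairs, including $x=x'$, has a phase content.*

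*Proof.* Taking $x=x'$ gives $P\ge0$. Put $u=\mathrm ji$ and $Q=\operatorname{Im}v\bar i$, and define
$$E(x)=\operatorname{Re}\begin{bmatrix}v\\u\end{bmatrix}\begin{bmatrix}v\\u\end{bmatrix}^*=\begin{bmatrix}|v|^2&Q\\Q&|i|^2\end{bmatrix}.$$
Then $\det E=P^2$, and every real positive semidefinite $2\times2$ matrix equals $E(x)$ for some $x$ with $P\ge0$. From
$$|H|^2=|v|^2|i'|^2+|i|^2|v'|^2+2PP'-2QQ'$$
we obtain
$$\det\big(E(x)-E(x')\big)=(P+P')^2-|H|^2\ge0 .$$
The matrices $E(x)$ are therefore totally ordered in the semidefinite order. After inserting further points with $P\ge0$, we may assume that the family is $x_0,\dots,x_N$, where
$$0=E(x_0)\preceq E(x_1)\preceq\dots\preceq E(x_N)$$
and every increment has rank at most one. We use induction on $N$. The case $N=0$ is trivial.

We have $\mathrm jH=\bar vu'-\bar uv'$ and $\mathrm j\Sigma=vu'-uv'$. Applying one real rotation $T$ to all vectors $(v_a,u_a)^{\mathsf T}$ thus preserves both forms, and it replaces $E$ by $TET^{\mathsf T}$. So we may assume that the last increment is $\operatorname{diag}(c,0)$ with $c\ge0$. Then
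$$|i_a|\le I:=|i_N|=|i_{N-1}|,\qquad Q_N=Q_{N-1},\qquad P_N\ge P_{N-1}.$$
If $I=0$, both forms vanish and zero measures suffice. Otherwise, use (R2) to arrange $i_N=i_{N-1}$. It follows that $v_N=v_{N-1}+\rho i_N$ with $\rho\ge0$.

Consider the two families
$$x_0,\dots,x_{N-1},x_{N-1}\qquad\text{and}\qquad(0,i_0),\dots,(0,i_{N-1}),(\rho i_N,i_N).$$
Both have the currents $i_a$, and their voltages add up to $v_a$. Their forms therefore add up to those of the given family. The first has a phase content by induction and (R2), and the second lies in $\mathcal C_I$. Rule (R1) completes the proof. ∎

*Proof of Proposition 1, (a) ⇒ (b).* Take finitely many operating points of a microgrid. The incidence matrix is real, so Tellegen's theorem expresses both $v^*i'$ and $v^{\mathsf T}i'$ as sums of the corresponding branch products. Thus $H$ and $\Sigma$ are sums over the branches.

Each branch is a series impedance, a shunt capacitor or a load. Each is balanced and monotone, so Lemma 2 applies to it. By (R1), the operating points have a phase content. By (R3), so does every attainable set. ∎

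## 4. Attainability Conditions

### 4.1 Synthesis from Exponential Loads

The construction follows Darlington's (1939) idea of terminating a lossless network in dissipative elements. Step 2 is a real version of the "lurking isometry" argument of interpolation theory (Agler and McCarthy, 2002). Step 3 adapts Milton and Seppecher (2008, Thm. 1) to $\pi$-model lines.

*Proof of Proposition 1, (b) ⇒ (c).* Fix $x_1,\dots,x_N\in\Gamma$ with measures $\mu_1,\dots,\mu_N$. Write $H_{ab}=H(x_a,x_b)$ and $\Sigma_{ab}=\Sigma(x_a,x_b)$.

**Step 1: matching the forms.** For $a<b$, consider all vectors
$$\int(c_{ab},\,zc_{ab})\,d\mu_a+\int(\bar c_{ba},\,-zc_{ba})\,d\mu_b\in\mathbb C^2, \tag{5}$$
where $c_{ab},c_{ba}$ are Borel functions of modulus at most one. They form a convex set, which is compact by weak-* compactness of the unit ball of $L^\infty$. For the pairing on the left of (3), its support function is the right-hand side of (3). By separation, we can choose the functions so that (5) equals $(H_{ab},\Sigma_{ab})$.

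For each $a$ and $z\in\mathbb T$, choose $\zeta$ with $\zeta^2=z$. Define an $N$-point family in $\mathcal C_1$ whose $a$-th member is $(\zeta,\zeta)$ and whose $b$-th member is $(0,\zeta c_{ab}(z))$ for $b\ne a$. Its pair of forms $(H,\Sigma)$ equals

- $(2,0)$ in position $(a,a)$;
- $(c_{ab},zc_{ab})$ in position $(a,b)$;
- $(\bar c_{ab},-zc_{ab})$ in position $(b,a)$;
- zero outside row and column $a$.

Integrating against $\mu_a$ and summing over $a$ therefore gives the matrices $[H_{ab}]$ and $[\Sigma_{ab}]$.

In finite dimensions, the mean of a bounded measurable function lies in the convex hull of its values. Each integral is thus a finite nonnegative combination. The weights can be absorbed into the voltages without leaving $\mathcal C_1$. We obtain points $(w_a,g_a)\in\mathbb C^m\times\mathbb C^m$, with every coordinate pair in $\mathcal C_1$, that have the same forms as the $x_a$.

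**Step 2: a lossless reciprocal coupling.** Put $\hat v_a=(v_a,w_a)$ and $\hat u_a=\mathrm j(i_a,-g_a)$. By Step 1,
$$\hat v_a^*\hat u_b-\hat u_a^*\hat v_b=0,\qquad \hat v_a^{\mathsf T}\hat u_b-\hat u_a^{\mathsf T}\hat v_b=0$$
for all $a,b$. Hence the real and imaginary parts of the vectors $(\hat v_a,\hat u_a)$ span an isotropic subspace of the standard symplectic space $\mathbb R^{2(n+m)}$. Extend it to a Lagrangian subspace.

Graphs of real symmetric matrices are dense among Lagrangian subspaces. So there are points $(\tilde v_a,\tilde\imath_a,\tilde w_a,\tilde g_a)$, as close to $(v_a,i_a,w_a,g_a)$ as desired, and a real symmetric $B$ such that
$$(\tilde\imath_a,-\tilde g_a)=-\mathrm jB(\tilde v_a,\tilde w_a)\qquad\text{for all }a. \tag{6}$$
After a further small perturbation, all off-diagonal entries of $B$ are nonzero.

**Step 3: realization by lines.** A lossless $\pi$-line has the admittance matrix
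$$-\mathrm j\begin{bmatrix}\gamma&-\beta\\-\beta&\gamma\end{bmatrix},\qquad \beta=\frac1{\omega_0L},\quad\gamma=\beta-\frac{\omega_0C}2 .$$
Every pair $\beta>0$, $\gamma<0$ occurs. We realize a negative off-diagonal entry of $B$ by one line. We realize a positive one by two equal lines through a new unloaded node, whose elimination gives the entry $-\beta^2/(2\gamma)>0$. Finally, an open-ended line adds $\gamma-\beta^2/\gamma$ to a diagonal entry, and this takes every real value.

The resulting network is connected, and eliminating its new nodes gives $-\mathrm jB$. Each state (6) therefore extends to the whole network. Denote its series currents by $\tilde\iota_{a,e}$.

**Step 4: passing to a microgrid.** Give every line the resistance $R>0$, and attach the load (1) to each of the $m$ nodes with voltages $w$. This is an elementary microgrid. Let $F$ be its terminal map. By Young's inequality,
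$$G_\delta(w,g)=\frac{|w|^{1+\delta}}{1+\delta}+\frac{\delta\,|g|^{1+1/\delta}}{1+\delta}-\operatorname{Re}\bar wg$$
is nonnegative, and it vanishes when $g=f_\delta(w)$. For such a pair $(w,g)$,
$$\operatorname{Re}\overline{(\tilde w-w)}(\tilde g-g)=G_\delta(\tilde w,g)+G_\delta(w,\tilde g)-G_\delta(\tilde w,\tilde g)\ge-G_\delta(\tilde w,\tilde g).$$

Apply Tellegen's theorem to the difference between the lossless state $a$ and any steady state of the microgrid. Capacitors contribute zero. A line carrying the actual series current $\iota$ contributes
$$R\big(|\iota|^2-\operatorname{Re}\bar\iota\,\tilde\iota_{a,e}\big)\ge-R|\tilde\iota_{a,e}|^2/4 .$$
Consequently, for all $v$,
$$\operatorname{Re}(\tilde v_a-v)^*(\tilde\imath_a-F(v))\ge-\eta_a,\qquad \eta_a=\sum_{k=1}^mG_\delta(\tilde w_{a,k},\tilde g_{a,k})+\frac R4\sum_e|\tilde\iota_{a,e}|^2. \tag{7}$$

On $\mathcal C_1$, we have $G_\delta\to0$ pointwise as $\delta\downarrow0$. For fixed $\delta$, the function $G_\delta$ is continuous. We can thus make all $\eta_a$ arbitrarily small by choosing first $\delta$, then the accuracy in Step 2, and then $R$.

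Finally, solve the strongly monotone equation $v+F(v)=\tilde v_a+\tilde\imath_a$. For its solution, (7) gives
$$|v-\tilde v_a|=|F(v)-\tilde\imath_a|\le\sqrt{\eta_a}.$$
Hence $x_1,\dots,x_N$ are approximated simultaneously to any prescribed accuracy. ∎

### 4.2 Linear Terminal Behaviors

For linear maps, the measures can be eliminated. We need a known inequality (Weissler, 1980; Davis et al., 1984), whose short proof we include.

**Lemma 3.** *Let $\psi(s,t)=\int|s+tz|\,d\sigma$. Then*
$$\psi(s,t)\ge\sqrt{|s|^2+|t|^2/2},$$
*with strict inequality for $t\ne0$. Moreover, $\psi(1,\tau)=1+\tau^2/4+O(\tau^4)$ as $\tau\downarrow0$.*

*Proof.* The function $\psi$ is homogeneous and depends symmetrically on $|s|$ and $|t|$. For $0\le\tau\le1$, Parseval's identity applied to $(1+\tau z)^{1/2}$ gives
$$\psi(1,\tau)=\sum_{k\ge0}\binom{1/2}{k}^2\tau^{2k}\ge1+\frac{\tau^2}4\ge\sqrt{1+\frac{\tau^2}2}.$$
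The last inequality is strict for $\tau>0$. If $|t|>|s|$, symmetry gives $\psi^2\ge|t|^2+|s|^2/2>|s|^2+|t|^2/2$. ∎

**Proposition 2.** *Let $Y\in\mathbb C^{n\times n}$ and $p(v)=\operatorname{Re}v^*Yv$. The map $v\mapsto Yv$ on $\mathbb C^n$ is attainable if and only if $p\ge0$ and*
$$|v^{\mathsf T}(Y-Y^{\mathsf T})v'|^2\le2\,p(v)\,p(v')\qquad\text{for all }v,v'. \tag{8}$$

*Proof.* On the graph, $P=p(v)$, $H=v^*(Y+Y^*)v'$ and $\Sigma=v^{\mathsf T}(Y-Y^{\mathsf T})v'$.

*Sufficiency.* If $P>0$, replace $v'$ in (8) by $v'-Hv/(2P)$. This leaves $\Sigma$ unchanged and turns $P'$ into $P'-|H|^2/(4P)$. Hence
$$|H|^2+2|\Sigma|^2\le4PP'\le(P+P')^2 .$$
If $P=0$, then $H=\Sigma=0$ and the same bound holds. The Cauchy–Schwarz inequality and Lemma 3 give $|sH+t\Sigma|\le(P+P')\psi(s,t)$. Thus $\mu_x=P(x)\sigma$ is a phase content.

*Necessity.* The existence of a phase content gives $p\ge0$. By (R1) and the sufficiency part, $Y+\varepsilon\,\mathrm{Id}$ also has one for every $\varepsilon>0$. Since (8) passes to the limit, we may assume that $p$ is positive definite.

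It suffices to prove (8) on each two-dimensional subspace. In suitable $p$-orthonormal coordinates $\xi\in\mathbb C^2$,
$$P=|\xi|^2,\qquad H=2\xi^*\xi',\qquad\Sigma=2\kappa\det[\xi,\xi'],\qquad\kappa\ge0 .$$
We must show that $\kappa^2\le1/2$.

Let $W$ be Haar distributed on the unitary group $\mathrm U(2)$. For fixed $\alpha\in\mathbb R$ and $\tau>0$, put
$$\xi=We_1,\qquad\xi'=W(e_1\cos\alpha+e_2\sin\alpha),\qquad s=1,\qquad t=\tau/\det W .$$
Right multiplication of $W$ by a unitary that fixes a given unit vector preserves the law of $W$ and can rotate $\det W$ arbitrarily. Hence $\det W$ is uniform and independent of $\xi$. Likewise, it is independent of $\xi'$.

The measures need not depend measurably on the point. We therefore take a Borel map $\xi\mapsto[\xi]$ of the unit sphere into a finite subset, with $|[\xi]-\xi|\le\varepsilon$. Applying (3) at $[\xi]$ and $[\xi']$ gives
$$2\cos\alpha+2\kappa\tau\sin\alpha\le\int|1+tz|\,d\mu_{[\xi]}+\int|1-tz|\,d\mu_{[\xi']}+O(\varepsilon).$$
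By independence, each integral has expectation $\psi(1,\tau)$. Take expectations, let $\varepsilon\downarrow0$, and maximize over $\alpha$. This yields
$$\sqrt{1+\kappa^2\tau^2}\le\psi(1,\tau)=1+\tau^2/4+O(\tau^4).$$
Letting $\tau\downarrow0$ gives $\kappa^2\le1/2$. ∎

**Remark 2.** If all nonlinear loads sit at the terminals, the terminal map is $F(v)=Y_0v+(f_k(v_k))_k$ with $Y_0$ symmetric and $f_k(0)=0$. Then $F(e_l)_k=F(e_k)_l$, so every linear limit on $\mathbb C^n$ is symmetric. Proposition 2 thus shows that arbitrary topologies cannot, in general, be approximated by load-connected ones.

### 4.3 Cases in Which Passivity Suffices

**Proposition 3.** *The following are locally uniform limits of terminal maps whose only loads are of the form (1):*

- *(a) every passive load, regarded as a map with $n=1$;*
- *(b) every balanced $C^1$ map $F$, restricted to a sufficiently small rotation-invariant neighborhood of a point $v_0\ne0$ at which its real Jacobian has a positive definite symmetric part;*
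- *(c) every continuous, balanced, monotone map on $\mathbb C^n$, provided that lines may contain ideal phase-shifting transformers.*

*Proof.* **(a)** This follows from Lemma 2, (R3), Proposition 1 and Lemma 1.

**(b)** Let $x_0=(v_0,F(v_0))$. Testing the Jacobian in the direction $\mathrm jv_0$ gives $P(x_0)>0$. Let $S_r$ consist of the graph points $x$ with $|x-x_0|\le r$ and $\operatorname{Im}H(x_0,x)=0$. Since $H(x_0,x_0)>0$, every graph point sufficiently close to $x_0$ is a phase rotation of a point of $S_r$. By (R2), it suffices to find a phase content on $S_r$ for some $r>0$.

Put $\ell(x)=\Sigma(x_0,x)$ and
$$d\mu_x=\Big(P(x)-2\operatorname{Re}\big(\overline{\ell(x)}\,z\big)\Big)\,d\sigma .$$
This measure has mass $P(x)$ and first moment $\int z\,d\mu_x=-\ell(x)$. For small $r$, its density is at least $P(x_0)/2$.

Let $x,x'\in S_r$ and $d=|x-x'|$. The forms $\Sigma$ and $\operatorname{Im}H$ are antisymmetric, so
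$$\Sigma(x,x')-\ell(x')+\ell(x)=\Sigma(x-x_0,x'-x)=O(rd),$$
$$\operatorname{Im}H(x,x')=\operatorname{Im}H(x-x_0,x'-x)=O(rd).$$
Near $v_0$, the map $F$ is Lipschitz and strongly monotone. Thus $\Delta=P+P'-\operatorname{Re}H$ satisfies $cd^2\le\Delta\le d^2$, with $c>0$ independent of small $r$.

Normalize $|s|+|t|=1$ and put $q=|\operatorname{Im}s|+|t|$. In both integrals of (3), write $|y|=\operatorname{Re}y+(|y|-\operatorname{Re}y)$. The first moments cancel the term $\ell(x')-\ell(x)$ of $\Sigma$. The slack of (3), meaning its right side minus its left side, is therefore at least
$$\tfrac12P(x_0)\big(\psi(s,t)-\operatorname{Re}s\big)+\Delta\operatorname{Re}s-O(rdq). \tag{9}$$

For $|y|\le1$, we have $|y|-\operatorname{Re}y\ge(\operatorname{Im}y)^2/2$. Hence
$$\psi(s,t)-\operatorname{Re}s\ge\tfrac12(\operatorname{Im}s)^2+\tfrac14|t|^2\ge q^2/6 .$$
If $\operatorname{Re}s\ge1/2$, then (9) is at least $P(x_0)q^2/12+cd^2/2-O(rdq)$, which is nonnegative for small $r$.

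On the normalized set, $\psi-\operatorname{Re}s$ vanishes only at $(s,t)=(1,0)$. So for $\operatorname{Re}s\le1/2$, the first term of (9) has a positive lower bound, while the others are $O(r^2)$. Thus (3) holds for small $r$.

**(c)** Phase shifters preserve the Hermitian form of Tellegen's theorem. Terminal maps therefore remain well defined and monotone, and Lemma 1 still applies.

Take graph points $x_1,\dots,x_N$. By (2), the numbers $c_{ab}=H_{ab}/(P_a+P_b)$, with $0/0=0$, have modulus at most one. Use $N$ copies of $\mathcal C_1$. Copy $a$ is at $(P_a,1)$ in state $a$ and at $(0,c_{ab})$ in state $b\ne a$. Together they give points $(w_a,g_a)$ with the Hermitian form $[H_{ab}]$.

Put $\hat v_a=(v_a,w_a)$ and $\hat\imath_a=(i_a,-g_a)$. The vectors $\hat v_a+\hat\imath_a$ and $\hat v_a-\hat\imath_a$ have equal Gram matrices, so a unitary $W$ maps the former to the latter. Perturb $W$, and with it the latter vectors, so that $-1$ is not an eigenvalue. Then (6) holds with the Hermitian matrix
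$$B=\mathrm j(\mathrm{Id}+W)^{-1}(\mathrm{Id}-W).$$
As before, we may assume that its off-diagonal entries are nonzero. A line with a phase shifter realizes any such entry, and open-ended lines correct the diagonal. Step 4 applies unchanged. ∎

## 5. Example

For two terminals, Proposition 2 reads
$$Y+Y^*\succeq0,\qquad|Y_{12}-Y_{21}|^2\le2\det\tfrac12(Y+Y^*). \tag{10}$$

Consider first a matched isolator, which transmits a wave with amplitude factor $\tau$ in one direction and nothing in the other. Its admittance is $\left[\begin{smallmatrix}1&0\\-2\tau&1\end{smallmatrix}\right]$. By (10), it is attainable exactly when $|\tau|^2\le1/3$, that is, when it transmits at most one third of the incident power.

Next, consider a gyrator with unit shunt conductances,
$$Y_\kappa=\begin{bmatrix}1&\kappa\\-\kappa&1\end{bmatrix},\qquad\kappa\ge0 .$$
It is strongly monotone for every $\kappa$. Table 1 collects the results.

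*Table 1. Values of $\kappa$ for which $Y_\kappa$ is attainable*

| Setting | Range |
|---|---|
| Nonlinear loads only at the terminals | $\kappa=0$ |
| Loads at arbitrary nodes | $\kappa\le1/\sqrt2$ |
| Loads at arbitrary nodes, near one nonzero voltage | all $\kappa$ |
| Loads at arbitrary nodes, with phase shifters | all $\kappa$ |

The pairwise condition (4) gives only $\kappa\le1$. In fact, no fixed number of operating points detects the true threshold. In this respect, phase contents resemble cyclic monotonicity (Rockafellar, 1966).

**Proposition 4.** *For every $N$, there is a $\kappa>1/\sqrt2$ such that every $N$-point subset of the graph of $Y_\kappa$ is attainable, although the graph itself is not.*

*Proof.* Here $P=|v|^2$, $H=2v^*v'$ and $\Sigma=2\kappa\det[v,v']$. These forms are invariant under $\mathrm{SU}(2)$ and scale quadratically. By Proposition 3(b), there is thus a single $r>0$ such that $Y_1$ has a phase content on
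$$U(v_0)=\{v:\ \min\nolimits_\theta|e^{\mathrm j\theta}v-v_0|<r|v_0|\}$$
for every $v_0\ne0$. Choose $\rho>0$ with $(1+\rho)^N-1<r$.

Given $N$ voltages, link two of them if
$$\min\nolimits_\theta|v-e^{\mathrm j\theta}v'|<\rho\min(|v|,|v'|).$$
Summing the steps along a path shows that a connected component containing $v_0\ne0$ lies in $U(v_0)$. The zero voltage is isolated. So each component has a phase content $\nu$ for $Y_1$. For $\lambda\in(0,1)$, set
$$\mu_v=(1-\lambda)|v|^2\sigma+\lambda\nu_v,\qquad\kappa=(1-\lambda)/\sqrt2+\lambda .$$
The slack of (3) is $(1-\lambda)\mathcal S_0+\lambda\mathcal S_1$. Here $\mathcal S_0\ge0$ is the slack of the uniform content for $Y_{1/\sqrt2}$, and $\mathcal S_1$ is that of $\nu$ for $Y_1$. Within a component, $\mathcal S_1\ge0$.

Voltages in different components are unlinked. Normalize $|v|^2+|v'|^2=1$ and $|s|+|t|=1$, so that $\mathcal S_1\ge-1$. The normalized unlinked pairs form a compact set, on which
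$$1-|H|=\min\nolimits_\theta|v-e^{\mathrm j\theta}v'|^2>0 .$$
This gives $\mathcal S_0>0$ for $t=0$. For $t\ne0$, the strict inequality in Lemma 3 gives $\mathcal S_0>0$. By compactness, $\mathcal S_0\ge c_N>0$, where $c_N$ depends only on $N$.

With $\lambda=c_N/(1+c_N)$, the measures $\mu_v$ therefore form a phase content for any $N$ voltages. Propositions 1 and 2 complete the proof. ∎

## 6. Conclusion

Up to arbitrarily small error, the steady-state terminal behaviors of balanced AC microgrids with passive static loads are exactly those with a phase content. For several terminals, this class is strictly larger than that of load-connected microgrids and strictly smaller than that of balanced monotone maps. Its linear members are given by the sharp inequality (8).

The necessary conditions hold for every microgrid in the model, regardless of size or topology. The synthesis uses tuned, nearly lossless lines and load voltages far from nominal, and it approximates neither Jacobians nor transients. It remains open how the class shrinks when all load voltages must stay in a prescribed band or the $X/R$ ratios are bounded.
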